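\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\low}{\underline{\delta}}

\begin{document}

\title{Exact Conditional Inference for Ranks using Logit Choices from Arbitrary Menus, with Efficiency in Well-Connected Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Categories are often ranked using data in which each respondent chooses among only some of them, as in conjoint surveys and paired comparisons. Under the multinomial logit model, two categories can be compared exactly by conditioning on the counts of all the others. This yields confidence sets for ranks that are valid in finite samples for every fixed collection of menus. We ask how much information the conditioning discards when the number of categories $p$ is large. Let $\bar\rho$ be the largest Cram\'er--Rao bound for a difference of two utilities. We show that asymptotically nothing is lost if $\bar\rho\log p\to0$ or, more generally, if a chaining functional of these bounds tends to zero. The exact confidence interval for any given difference then attains the Cram\'er--Rao bound, and the exact test is asymptotically as powerful as any test of the same level. No further condition is placed on the sizes of the menus, on their overlap, or on the range of the utilities. If $\bar\rho\log p\to0$, the conclusion for intervals holds for all pairs at once at Bonferroni levels, so the exact confidence sets for ranks match infeasible Bonferroni sets built from efficient estimators. These results follow from a new exponential inequality for conditional variances of homogeneous strongly Rayleigh distributions, and they hold in every exponential family generated by such a distribution.
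\end{abstract}

\section{Introduction}\label{sec:intro}

Many rankings are computed from surveys in which no respondent sees all of the alternatives. A conjoint survey shows each consumer a few products from a long list. A pollster rotates the candidates that appear on the questionnaire. A leaderboard for language models is assembled from comparisons of two models at a time. In each case it is customary to fit a multinomial logit model and to rank the categories by their estimated utilities. The number of categories can be large, some are rarely chosen, and many pairs never appear together. It is therefore hard to know whether a normal approximation describes the uncertainty in the ranking.

When everyone chooses from the same menu, \citet{Bazylik2024} show that no approximation is needed. Given the total count of two categories, the count of either one is binomial. This gives an exact test of which is more popular, and a multiple testing correction turns such tests into confidence sets for ranks. The argument has a natural counterpart when menus differ. Conditioning on the count of \emph{every} other category removes all nuisance parameters, so the resulting confidence sets are again valid in finite samples.

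It is far from clear, however, that these sets are informative. With a common menu, the other categories play no part in comparing $j$ with $k$. With different menus, they may carry all of the evidence, through chains of overlapping menus, and fixing $p-2$ counts can destroy that evidence. For example, arrange $p$ equally popular categories in a line and compare each adjacent pair once. The Fisher information for the difference between the two ends is $1/(4(p-1))$. Yet the conditional distribution is degenerate unless all comparisons point the same way, an event of probability $2^{2-p}$. This paper gives a general condition on the design under which such losses vanish, so that finite-sample validity comes at no first-order cost.

The condition involves only the Cram\'er--Rao bounds $\rho_{j,k}$ for the differences of utilities. Let $\bar\rho$ be the largest of them. We require that a chaining functional $\gamma$ of these bounds be small. This functional lies between $\bar\rho$ and $2\bar\rho\log_2p$. It tends to zero whenever a Gaussian estimator with the efficient covariance matrix would have vanishing expected maximal error. Our main result, Theorem~\ref{thm:main}, states that if $\gamma\le c\varepsilon$, then the conditional experiment retains at least a fraction $1-\varepsilon$ of the information $1/\rho_{j,k}$, except with probability $9\exp(-c\varepsilon^2/\bar\rho)$. The constant $c$ is universal.

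We draw three conclusions. First, if $\gamma\to0$, the exact confidence interval for a difference of utilities is asymptotically equivalent to the efficient Wald interval of an oracle, and no test of the same level has higher limiting power than the exact test. Second, if $\bar\rho\log p\to0$, the equivalence holds for all pairs simultaneously at Bonferroni levels, and it carries over to the confidence sets for ranks. Third, rarely chosen categories do no harm: the interval for a pair is asymptotically no longer than the efficient interval based on any well-connected subset of categories that contains the pair.

The proof reveals the nuisance counts one at a time. For a Gaussian vector, each step would replace the covariance matrix by a Schur complement. For counts, the new covariance matrix is random. We show that the error is controlled by the covariances between the revealed count and the others, using only the fact that the generating polynomial of the counts is stable. We then construct a nonlinear version of the Fisher information that increases under a Schur complement by enough to offset the fluctuations of these errors. Because only stability is used, the results also cover choices of several items and determinantal models.

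Our starting point is \citet{Bazylik2024}, and we take the passage from pairwise tests to ranks from them and from \citet{Mogstad2024}. Eliminating nuisance parameters by conditioning is classical \citep[Chapter 4]{LehmannRomano2022}; our contribution concerns its cost. \citet{Andersen1970}, \citet{Liang1984} and \citet{Sartori2003} study conditional and related likelihoods when each nuisance parameter belongs to its own independent stratum. The conditional likelihood then factorizes, which it does not do here. \citet{ChandraXie2025} obtain finite-sample confidence sets for ranks in a broad class of models, including the Plackett--Luce model, by simulating latent noise. We are not aware of an efficiency result for those sets.

There is also a substantial large-sample literature, going back to \citet{SimonsYao1999}. \citet{Gao2023} derive expansions of estimators, and confidence intervals for ranks, for paired comparisons on Erd\H{o}s--R\'enyi graphs. They assume bounded utilities and expected degrees of larger order than $(\log p)^{3/2}$. \citet{Fan2025} treat top choices from random menus of equal size. \citet{HanXu2025} allow deterministic menus of bounded size under conditions on connectivity and balance. The role of effective resistances was pointed out by \citet{Hendrickx2019}. More recently, \citet{HanLuoXu2026} and \citet{YangMa2026} have analyzed estimators for paired comparisons on general graphs, with bounds that involve a spectral gap. The procedure studied here is valid in finite samples. Its efficiency requires $\gamma\to0$ but no separate assumption on a spectral gap, on menu sizes, or on the range of the utilities. In particular, $\rho_{j,k}$ may be far smaller than $\bar\rho$, which is the situation in which incidental parameter bias is a concern for maximum likelihood \citep{Sartori2003}.

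Several ideas in the proof come from elsewhere. The theory of strongly Rayleigh distributions is due to \citet{BBL2009}, and \citet{Gurvits2008} showed the power of removing the variables of a stable polynomial one at a time. Eliminating vertices in random order and tracking the error with a martingale follows the analysis of approximate Gaussian elimination by \citet{KyngSachdeva2016}. Our elimination order is built from the partitions of generic chaining \citep{Talagrand2014}.

Section~\ref{sec:main} describes the model and the confidence sets and states the inequality for the conditional information. Section~\ref{sec:efficiency} derives the efficiency results. Appendix~\ref{app:onestep} analyzes the effect of conditioning on a single count, and Appendix~\ref{app:proofs} contains the proofs of the main results.

\section{Main Results}\label{sec:main}

\subsection{Setup and Notation}\label{sec:setup}

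Let $J\equiv\{1,\ldots,p\}$, $p\ge2$, be the set of categories. Category $j$ has an unknown weight $\theta_j>0$, or utility $\log\theta_j$. Our leading example is the \emph{menu model}. Respondent $i=1,\ldots,n$ is shown a fixed nonempty menu $M_i\subseteq J$ and, independently of the other respondents, chooses $Y_i\in M_i$ with probabilities
\[
P\{Y_i=j\}=\frac{\theta_j}{\sum_{a\in M_i}\theta_a},\qquad j\in M_i .
\]
Random menus are covered by conditioning on them, provided they do not depend on earlier choices. If $M_i=J$ for all $i$, the data are multinomial. If all menus have two elements, this is the Bradley--Terry model, whose bipartite case is the Rasch model.

Let $X_j$ be the number of times $j$ is chosen. The vector $X\equiv(X_1,\ldots,X_p)'$ is sufficient for $\theta$, and we use only the following property of its distribution. A polynomial is called \emph{stable} if it does not vanish when all of its arguments have positive imaginary part.

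\begin{assumption}\label{ass:stable}
$P_\theta\{X=x\}\propto h(x)\prod_{j\in J}\theta_j^{x_j}$ for $x\in\{0,1,\ldots\}^p$, where $h\ge0$ is known and the polynomial $g(z)\equiv\sum_xh(x)\prod_jz_j^{x_j}$ is homogeneous and stable.
\end{assumption}

Such distributions are called \emph{homogeneous strongly Rayleigh}. In the menu model, $g(z)=\prod_i\sum_{a\in M_i}z_a$, which is stable because each factor has positive imaginary part. The assumption also holds if each respondent selects a subset of the menu of fixed size, with probability proportional to the product of its weights. That product may further be multiplied by the corresponding principal minor of a known positive definite matrix; see \citet{BBL2009}. Assumption~\ref{ass:stable} is maintained throughout.

The rank of $j$ is $r_j\equiv1+|\{k\in J:\theta_k>\theta_j\}|$. Given a nonempty set $J_0\subseteq J$ and $\alpha\in(0,1/2)$, we seek $R_n\equiv\prod_{j\in J_0}R_{n,j}$ such that
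\begin{equation}\label{eq:coverage}
P_\theta\{r_j\in R_{n,j}\ \text{for all } j\in J_0\}\ge1-\alpha\qquad\text{for all }\theta .
\end{equation}
The set is marginal if $|J_0|=1$ and simultaneous if $J_0=J$. It will be built from tests of
\[
H_{j,k}\colon\ \delta_{j,k}\le0,\qquad\text{where }\delta_{j,k}\equiv\log(\theta_j/\theta_k).
\]
Let $I$ be the set of pairs $(j,k)$, $j\ne k$, to be tested. We take those with $k\in J_0$ for lower bounds on the ranks, those with $j\in J_0$ for upper bounds, and both kinds for two-sided sets. In all cases $p-1\le|I|\le p(p-1)$. Given the outcomes of the tests, put
\begin{equation}\label{eq:rankset}
R_{n,j}\equiv\bigl\{1+|\{k:H_{k,j}\text{ is rejected}\}|,\ \ldots,\ p-|\{k:H_{j,k}\text{ is rejected}\}|\bigr\}.
\end{equation}

\subsection{Marginal and Simultaneous Confidence Sets for Ranks}\label{sec:exact}

Write $X_{-jk}\equiv(X_l:l\ne j,k)$. Since the total count is fixed, $X_{-jk}$ determines $X_j+X_k$. Let $h_{j,k}(x)$ be the value of $h$ at the vector obtained from $X$ by replacing $(X_j,X_k)$ with $(x,X_j+X_k-x)$. Then
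\[
P_\theta\{X_j=x\mid X_{-jk}\}\propto h_{j,k}(x)\,e^{\delta_{j,k}x},
\]
which involves no nuisance parameter. For $t\in\mathbf R$ and $\beta\in(0,1)$, define
\[
\hat p_{j,k}(t)\equiv\frac{\sum_{x\ge X_j}h_{j,k}(x)e^{tx}}{\sum_xh_{j,k}(x)e^{tx}},\qquad
\low_{j,k}(\beta)\equiv\inf\{t:\hat p_{j,k}(t)>\beta\}.
\]
The $p$-value for $H_{j,k}$ is $\hat p_{j,k}\equiv\hat p_{j,k}(0)$. For multinomial data it is the binomial $p$-value of \citet{Bazylik2024}. The quantity $\low_{j,k}(\beta)$ is a lower confidence bound for $\delta_{j,k}$, and $[\low_{j,k}(\beta),-\low_{k,j}(\beta)]$ is the associated two-sided interval.

\begin{algorithm}\label{alg}\hspace{1cm}
\begin{enumerate}
\item Compute $\hat p_{j,k}$ for each $(j,k)\in I$.
\item Reject $H_{j,k}$ if $\hat p_{j,k}\le\alpha/|I|$ (Bonferroni), or apply the procedure of \citet{Holm1979} at level $\alpha$.
\item Report the set $R_n$ defined by \eqref{eq:rankset}.
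\end{enumerate}
\end{algorithm}

The following result uses only standard arguments.

\begin{theorem}\label{thm:valid}
For every $\theta$, $j\ne k$ and $\beta\in(0,1)$, $P_\theta\{\low_{j,k}(\beta)\le\delta_{j,k}\}\ge1-\beta$. The set $R_n$ of Algorithm~\ref{alg} satisfies \eqref{eq:coverage}.
\end{theorem}

\begin{remark}[Computation]\label{rem:computation}
In the menu model, a valid version of $\hat p_{j,k}$ can be computed in polynomial time. When $\theta_j=\theta_k$, the choices are conditionally uniform among all assignments of respondents to items on their menus that reproduce $X_{-jk}$. Create $X_l$ slots for each $l\ne j,k$, and $X_j+X_k$ slots shared by $j$ and $k$. Join respondent $i$ to a slot by one edge for each category of that slot that lies in $M_i$. Every assignment corresponds to the same number of perfect matchings of this bipartite multigraph. Parallel edges can be removed by replacing each edge with a path of length three.

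The algorithm of \citet{JSV2004} draws a perfect matching within total variation distance $\varepsilon$ of uniform, in time polynomial in $n$ and $\log(1/\varepsilon)$. From $B$ independent draws $X_j^{(1)},\ldots,X_j^{(B)}$ of the count of $j$, form
\[
\frac{1+|\{b:X_j^{(b)}\ge X_j\}|}{B+1}+B\varepsilon .
\]
With exact draws, the first term is a valid $p$-value by exchangeability and stochastic monotonicity. The second term accounts for the error of the sampler. Thus \eqref{eq:coverage} is preserved for every $B$, and the result converges to $\hat p_{j,k}$ as $B\to\infty$ and $B\varepsilon\to0$. The results below are stated for $\hat p_{j,k}$ itself.
\end{remark}

\subsection{The Information Retained by Conditioning}\label{sec:information}

The Fisher information for the vector of utilities is $L\equiv\Cov_\theta(X)$. Its rows sum to zero, and its off-diagonal entries $-w_{a,b}$ are nonpositive (Lemma~\ref{lem:third}). Hence $L$ is the Laplacian of a weighted graph on $J$:
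\[
L(f)\equiv f'Lf=\sum_{a<b}w_{a,b}(f_a-f_b)^2 .
\]
The Cram\'er--Rao bound $\rho_{j,k}\in(0,\infty]$ for $\delta_{j,k}$ is the effective resistance between $j$ and $k$ in this graph,
\begin{equation}\label{eq:resistance}
1/\rho_{j,k}=\min\{L(f):f_j=1,\ f_k=0\}.
\end{equation}
Let $\bar\rho\equiv\max_{j\ne k}\rho_{j,k}$. The Fisher information for $\delta_{j,k}$ in the conditional experiment is the random variable
\[
V_{j,k}\equiv\Var_\theta(X_j\mid X_{-jk}).
\]
For $f$ as in \eqref{eq:resistance}, $V_{j,k}=\Var_\theta(f'X\mid X_{-jk})$. Therefore $E_\theta[V_{j,k}]\le1/\rho_{j,k}$. In the example of Section~\ref{sec:intro}, the left-hand side is exponentially smaller than the right-hand side.

To state our condition, call a sequence $(\mathcal A_m)_{m\ge0}$ of partitions of $J$ \emph{admissible} if $\mathcal A_0=\{J\}$, each partition refines the previous one, and $|\mathcal A_m|\le2^{2^m}$. Let $A_m(a)$ be the cell of $\mathcal A_m$ that contains $a$. Let $\diam A\equiv\max_{a,b\in A}\rho_{a,b}$, with $\rho_{a,a}\equiv0$. Define
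\begin{equation}\label{eq:gamma}
\gamma\equiv\inf_{(\mathcal A_m)}\ \max_{a\in J}\ \sum_{m\ge0}2^m\diam A_m(a).
\end{equation}
This is Talagrand's $\gamma_1$ functional for the resistance metric. Keeping the trivial partition until singletons are allowed shows that
\begin{equation}\label{eq:gammabounds}
\bar\rho\le\gamma\le2\bar\rho\log_2p .
\end{equation}

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ with the following property. If Assumption~\ref{ass:stable} holds, $\varepsilon\in(0,1)$ and $\gamma\le c\varepsilon$, then, for all $j\ne k$,
\[
P_\theta\left\{V_{j,k}<\frac{1-\varepsilon}{\rho_{j,k}}\right\}\le9\exp\left(-\frac{c\varepsilon^2}{\bar\rho}\right).
\]
\end{theorem}

For a Gaussian vector with covariance $L$, the conditional variance equals $1/\rho_{j,k}$ exactly. The theorem says that the counts behave in the same way, even though their variances need only be a large multiple of the logarithm of the number of coordinates conditioned upon.

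\begin{remark}[Interpretation of $\gamma$]\label{rem:gamma}
Suppose $\bar\rho<\infty$, and let $Z\sim N(0,L^+)$, where $L^+$ is the Moore--Penrose inverse. This is the error of an efficient estimator of the utilities in the Gaussian approximation to the model, and $E[(Z_j-Z_k)^2]=\rho_{j,k}$. By the majorizing measure theorem \citep[Theorem 2.4.1]{Talagrand2014}, some admissible sequence satisfies $\max_a\sum_m(2^m\diam A_m(a))^{1/2}\le CE[\max_aZ_a]$ for a universal $C$. Hence
\[
\gamma\le C^2\bigl(E[\max_aZ_a]\bigr)^2 .
\]
Thus $\gamma\to0$ whenever the expected maximal error in the Gaussian approximation tends to zero, however large $p$ may be.
\end{remark}

\begin{remark}[Two Designs]\label{rem:designs}
For paired comparisons on an Erd\H{o}s--R\'enyi graph with bounded utilities and expected degree $D\gg\log p$, the second smallest eigenvalue of $L$ is of order $D$ with probability tending to one. Then $\bar\rho=O(1/D)$, so $\bar\rho\log p\to0$.

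At the other extreme, arrange the categories in a line and compare each adjacent pair $D$ times. Suppose adjacent utilities differ by a bounded amount, so that their range may be of order $p$. Partitioning the line into intervals shows that $\gamma$ and $\bar\rho$ are both of order $p/D$. The condition $\gamma\to0$ then says only that the Cram\'er--Rao bound for comparing the two ends tends to zero.
\end{remark}

\section{Large-Sample Efficiency}\label{sec:efficiency}

We now consider arbitrary sequences of models, along which $p$, $h$, $\theta$ and the pair $(j,k)$ may all vary. Our benchmark is the infeasible estimator
\[
\tilde\delta_{j,k}\equiv\delta_{j,k}+(e_j-e_k)'L^+(X-E_\theta[X]),
\]
where $e_j$ is the $j$th unit vector. When $\bar\rho<\infty$, it has mean $\delta_{j,k}$ and variance exactly $\rho_{j,k}$. Let $\Phi$ be the standard normal distribution function and $z_\beta\equiv\Phi^{-1}(1-\beta)$.

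\begin{theorem}\label{thm:oracle}
Suppose Assumption~\ref{ass:stable} holds.
\begin{enumerate}
\item[(i)] If $\gamma\to0$, then $(\tilde\delta_{j,k}-\delta_{j,k})/\sqrt{\rho_{j,k}}$ converges in distribution to $N(0,1)$ and, for each fixed $\beta\in(0,1/2)$,
\[
\low_{j,k}(\beta)=\tilde\delta_{j,k}-z_\beta\sqrt{\rho_{j,k}}+o_P\bigl(\sqrt{\rho_{j,k}}\bigr).
\]
\item[(ii)] If $\bar\rho\log p\to0$ and $\alpha/p^2\le\beta\le\alpha/(p-1)$ for a fixed $\alpha\in(0,1/2)$, then
\[
\max_{j\ne k}\frac{\bigl|\low_{j,k}(\beta)-\tilde\delta_{j,k}+z_\beta\sqrt{\rho_{j,k}}\bigr|}{z_\beta\sqrt{\rho_{j,k}}}=o_P(1).
\]
\end{enumerate}
\end{theorem}

Classical theory compares the conditional test with unbiased tests. Part (i) permits a comparison with all tests.

\begin{corollary}\label{cor:power}
Suppose $\gamma\to0$ and $\delta_{j,k}>0$, and fix $\beta\in(0,1/2)$. For every sequence of possibly randomized level $\beta$ tests $\phi$ of $H_{j,k}$,
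\[
\limsup\ \bigl(E_\theta[\phi]-P_\theta\{\hat p_{j,k}\le\beta\}\bigr)\le0 .
\]
\end{corollary}

Part (ii) applies to ranks. Let $\tilde R_n(z)$ be the infeasible set obtained from \eqref{eq:rankset} by rejecting $H_{j,k}$, $(j,k)\in I$, when $\tilde\delta_{j,k}>z\sqrt{\rho_{j,k}}$.

\begin{corollary}\label{cor:ranks}
Suppose $\bar\rho\log p\to0$, fix $\alpha\in(0,1/2)$ and $\varepsilon\in(0,1)$, and let $z\equiv z_{\alpha/|I|}$. With probability tending to one, the Bonferroni version of Algorithm~\ref{alg} satisfies
\[
\tilde R_n\bigl((1-\varepsilon)z\bigr)\subseteq R_n\subseteq\tilde R_n\bigl((1+\varepsilon)z\bigr).
\]
The second inclusion also holds for the Holm version.
\end{corollary}

\begin{remark}[Sharpness]\label{rem:sharp}
In Theorem~\ref{thm:oracle}(ii), it is not enough for $\bar\rho\log p$ to converge to a small positive constant. Let all weights be equal, fix $A>0$, and compare category $p$ with each other category $D=\lceil A\log p\rceil$ times, where $p\to\infty$. Then $\rho_{1,p}=4/D$ and $\bar\rho\log p\to8/A$. Take $\beta=\alpha/(p-1)$. The benchmark $\tilde\delta_{1,p}-z_\beta\sqrt{\rho_{1,p}}$ converges in probability to $-\sqrt{8/A}$. The conditional distribution of $X_1$ is binomial with $D$ trials. By Cram\'er's theorem, $\low_{1,p}(\beta)$ converges in probability to $-t$, where $t>0$ solves $\log\cosh(t/2)=1/A$. Since $\log\cosh x<x^2/2$ for $x>0$, we have $t>\sqrt{8/A}$.
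\end{remark}

A single category that is almost never chosen makes $\bar\rho$ large. The next result shows that such categories do not spoil inference on the others. In the menu model, for $K\subseteq J$, let
\[
L^K\equiv\sum_{i:\,M_i\cap K\ne\emptyset}P_\theta\{Y_i\in K\}\,\Cov_\theta(e_{Y_i}\mid Y_i\in K)
\]
be the information carried by the choices within $K$. Define $\rho^K_{j,k}$ and $\bar\rho^K$ from $L^K$ as before, using only categories in $K$.

\begin{theorem}\label{thm:rare}
In the menu model, suppose $j,k\in K$ and $\bar\rho^K\log|K|\to0$. For fixed $\beta\in(0,1/2)$, the length of $[\low_{j,k}(\beta),-\low_{k,j}(\beta)]$ is at most $(2z_\beta+o_P(1))\,(\rho^K_{j,k})^{1/2}$.
\end{theorem}

Nothing is assumed about the categories outside $K$, and the procedure does not use $K$. For multinomial data, $K=\{j,k\}$ already gives $\rho^K_{j,k}=\rho_{j,k}$.

\begin{remark}[Scope]\label{rem:scope}
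Corollary~\ref{cor:ranks} compares procedures that use the same multiple testing correction. It does not assert that this correction gives the shortest possible confidence sets for ranks. The condition $\gamma\to0$ is sufficient for the efficiency of a given comparison but is not necessary, and we do not know whether $\bar\rho\to0$ alone suffices. We have made no attempt to optimize the constant $c$. Neither the procedure nor its validity depends on it.
\end{remark}

\appendix

\section{Conditioning on a Single Count}\label{app:onestep}

In this appendix, $X$ is any homogeneous strongly Rayleigh vector, indexed by a finite set $K$. It has probability generating function $G$ and covariance matrix $L$, and $w_{a,b}\equiv-L_{a,b}$ for $a\ne b$. For a symmetric matrix $Q$, write $Q(f,\tilde f)\equiv f'Q\tilde f$ and $Q(f)\equiv Q(f,f)$. Functions of vectors are applied coordinatewise. For a probability vector $\pi$, let
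\[
\|f\|_\pi^2\equiv\pi'f^2-(\pi'f)^2 .
\]
By polarization, if $|Q(f)|\le\Gamma\|f\|_\pi^2$ for all $f$, then $|Q(f,\tilde f)|\le\Gamma\|f\|_\pi\|\tilde f\|_\pi$. The letter $C$ denotes universal constants that may change from line to line, and $\mathbb H$ is the open upper half-plane.

Differentiating a stable polynomial, multiplying a variable by a positive constant, or fixing a variable at a real value gives a polynomial that is stable or identically zero \citep[Lemma 2.4]{Wagner2011}. We use the following standard facts.
\begin{enumerate}
\item[(F1)] Exponential tilting, and conditioning on the value of a coordinate, preserve the class of homogeneous strongly Rayleigh distributions.
\item[(F2)] The generating function of a single coordinate has only real roots. The coordinate is therefore distributed as an integer plus a sum of independent Bernoulli variables, and its support is an interval of integers.
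\item[(F3)] If $G$ is stable, then $\Imag(\partial_aG/G)\le0$ on $\mathbb H^K$. Indeed, as a function of $z_a$, the ratio is a sum of terms $1/(z_a-\zeta)$ with $\Imag\zeta\le0$.
\item[(F4)] A real rational function with nonnegative imaginary part on $\mathbb H$ has the form $t\mapsto a+bt-\sum_ic_i/(t-t_i)$, with $a,t_i$ real and $b,c_i\ge0$.
\end{enumerate}

The first lemma is a second-order form of the arithmetic and harmonic mean bounds for effective conductivities \citep[see][]{Milton2002}.

\begin{lemma}\label{lem:wiener}
Let $G_1$ and $G_2$ be stable probability generating functions, homogeneous of degrees $n$ and $n-1$, with $\Imag(G_2/G_1)\le0$ on $\mathbb H^K$. Let $\mu_1,\mu_2$ and $L_1,L_2$ be the corresponding means and covariance matrices. Then $\pi\equiv\mu_1-\mu_2$ is a probability vector, and $|L_1(f)-L_2(f)|\le\|f\|_\pi^2$ for all $f$.
\end{lemma}

\begin{proof}
Put $r\equiv G_1/G_2$, and let $f$ have positive entries. The function $\varphi(t)\equiv r(\mathbf 1+tf)$ has the form in (F4) and has no pole in $[0,\infty)$. Hence $\pi'f=\varphi'(0)\ge0$ and $\varphi''(0)\le0$. The first inequality gives $\pi\ge0$, and the entries of $\pi$ sum to one by homogeneity. The second gives
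\[
L_1(f)-L_2(f)=\frac{d^2}{dt^2}\log r(e^{tf})\Big|_{t=0}=\varphi''(0)+\|f\|_\pi^2\le\|f\|_\pi^2 .
\]
The rational function $\tilde r(z)\equiv1/r(1/z)$ also has nonnegative imaginary part on $\mathbb H^K$, and it is finite and positive for positive $z$. Since $\log\tilde r(e^{tf})=-\log r(e^{-tf})$, the same argument gives $L_2(f)-L_1(f)\le\|f\|_\pi^2$. Adding a constant to $f$ changes neither side, so the bounds hold for all $f$.
\end{proof}

\begin{lemma}\label{lem:third}
All weights $w_{a,b}$ are nonnegative. With $U\equiv f'(X-E[X])$, we have for every $a\in K$
\begin{equation}\label{eq:third}
\bigl|\Cov(X_a,U^2)\bigr|\le\sum_{b\ne a}w_{a,b}(f_b-f_a)^2 .
\end{equation}
If $f\in[0,1]^K$, then $\Lambda(t)\equiv\log E[e^{tU}]$ satisfies
\begin{equation}\label{eq:selfconc}
e^{-|t|}L(f)\le\Lambda''(t)\le e^{|t|}L(f).
\end{equation}
In particular, $\Lambda(t)$ lies between $e^{-|t|}t^2L(f)/2$ and $e^{|t|}t^2L(f)/2$, and $\Lambda(t)\le t^2L(f)$ for $|t|\le1$.
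\end{lemma}

\begin{proof}
For the first two claims, we may assume that $\mu\equiv E[X_a]>0$ and $f_a=0$. By (F3), Lemma~\ref{lem:wiener} applies to $G_1=G$ and $G_2=\partial_aG/\mu$. The latter is the generating function of $X-e_a$ under the distribution reweighted by $X_a/\mu$. Thus $\pi_b=w_{a,b}/\mu$ for $b\ne a$, which shows that $w_{a,b}\ge0$. Moreover,
\[
L_2(f)-L_1(f)=\Cov(X_a,U^2)/\mu-(\pi'f)^2 .
\]
The absolute value of this expression is at most $\pi'f^2-(\pi'f)^2$. Hence $|\Cov(X_a,U^2)|\le\mu\,\pi'f^2$, which is \eqref{eq:third}.

Now let $f\in[0,1]^K$. Because the total count is fixed, $\Lambda'''(0)=\sum_a(f_a-\frac12)\Cov(X_a,U^2)$. By \eqref{eq:third}, $|\Lambda'''(0)|\le L(f)=\Lambda''(0)$. Applying this to the tilted distributions gives $|\Lambda'''|\le\Lambda''$ everywhere. The remaining claims follow by integration.
\end{proof}

For the rest of this appendix, fix $l\in K$ with $d\equiv\Var(X_l)>0$. Put
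\[
\xi\equiv X_l-E[X_l],\qquad\pi_a\equiv w_{l,a}/d\quad(a\ne l).
\]
Then $\pi$ is a probability vector on $K\setminus\{l\}$. Let $\nu(x)$ and $L^x$ be the mean and the covariance matrix of $(X_a:a\ne l)$ given $X_l=x$. Let $L^{\rm Sc}$ be the Schur complement of $L$ that eliminates $l$. For vectors $f,\tilde f$ on $K$,
\begin{equation}\label{eq:schur}
L(f,\tilde f)=L^{\rm Sc}(f,\tilde f)+d\,(f_l-\pi'f)(\tilde f_l-\pi'\tilde f),
\end{equation}
where $L^{\rm Sc}$ and $\pi$ act on the coordinates other than $l$. We study the error
\[
\Delta\equiv L^{\rm Sc}-L^{X_l}.
\]
The next lemma bounds its mean. The proof reduces the question to conditioned Bernoulli variables, as in the theory of rejective sampling \citep{Hajek1964}.

\begin{lemma}\label{lem:mean}
For all $f$ on $K\setminus\{l\}$, $0\le E[\Delta(f)]\le\|f\|_\pi^2$.
\end{lemma}

\begin{proof}
We may assume $\pi'f=0$. Setting $f_l=0$ in \eqref{eq:schur} and using the law of total variance gives $E[\Delta(f)]=\Var(f'\nu(X_l))$.

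By (F2), $X_l$ is distributed as $S\equiv x_{\min}+\sum_iB_i$, where the $B_i$ are independent Bernoulli variables with means $q_i\in(0,1)$. Write $d_i\equiv q_i(1-q_i)$, so that $d=\sum_id_i$. For $a\ne l$, let
\[
\psi_a(z)\equiv E[X_az^{X_l}]/E[z^{X_l}].
\]
Letting the variables other than $z_l$ tend to one in (F3) shows that $\Imag\psi_a\le0$ on $\mathbb H$. Also, $\psi_a$ is bounded on $(0,\infty)$, so it has no linear term and no pole at zero. By (F4),
\[
\psi_a(z)=c_a+\sum_ib_{a,i}\frac{1-q_i}{1-q_i+q_iz},\qquad b_{a,i}\ge0,
\]
where we divide a residue equally among indices with the same $q_i$. Since $\sum_{a\ne l}X_a$ is a constant minus $X_l$, comparing residues gives $\sum_ab_{a,i}=1$. Multiplying by $E[z^S]$ and comparing coefficients gives
\[
\nu_a(x)=E\Bigl[c_a+\sum_ib_{a,i}(1-B_i)\Bigm|S=x\Bigr],\qquad\text{and hence}\qquad w_{l,a}=\sum_ib_{a,i}d_i .
\]
Put $\varphi_i\equiv\sum_ab_{a,i}f_a$. Then $\sum_id_i\varphi_i=0$ and, by Jensen's inequality, $\sum_id_i\varphi_i^2\le d\|f\|_\pi^2$. Let $F(S)\equiv E[\sum_i\varphi_iB_i\mid S]$. The quantity to be bounded is $\sigma^2\equiv\Var(F(S))$.

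Let $\nabla$ denote the forward difference, and put $u_i\equiv E[\nabla F(S-B_i)]$ and $u_{i,m}\equiv E[\nabla^2F(S-B_i-B_m)]$ for $i\ne m$. Then
\[
\sigma^2=\Cov\Bigl(\sum_i\varphi_iB_i,F(S)\Bigr)=\sum_id_i\varphi_iu_i,\qquad u_i-u_m=(q_m-q_i)u_{i,m}.
\]
The products $(B_i-q_i)(B_m-q_m)$, $i<m$, are orthogonal and have variance $d_id_m$. Their covariances with $F(S)$ are $d_id_mu_{i,m}$. Bessel's inequality therefore gives $\sum_{i<m}d_id_mu_{i,m}^2\le\sigma^2$. Using $\sum_id_i\varphi_i=0$ and the Cauchy--Schwarz inequality,
\[
d\sigma^2=\sum_{i<m}d_id_m(\varphi_i-\varphi_m)(u_i-u_m)\le\Bigl(d\sum_id_i\varphi_i^2\Bigr)^{1/2}\sigma\le d\,\|f\|_\pi\,\sigma .\qedhere
\]
\end{proof}

We next bound the fluctuations of $\Delta$. Put $\eta\equiv10^{-6}$ and $d_0\equiv10^{12}$, and define
\[
\mathcal E\equiv\{|\xi|\le\eta d\},\qquad\Gamma\equiv226\bigl(|\xi|+\sqrt d\bigr).
\]

\begin{lemma}\label{lem:fluct}
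Suppose $d\ge d_0$. Then $P(\mathcal E^c)\le2e^{-\eta^2d/4}$. For all $f$ on $K\setminus\{l\}$,
\[
|\Delta(f)|\le\Gamma\|f\|_\pi^2\quad\text{on }\mathcal E,\qquad\text{and}\qquad\bigl|E[\Delta(f)1_{\mathcal E}]\bigr|\le C\|f\|_\pi^2 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:third}, $E[e^{t\xi}]\le e^{t^2d}$ for $|t|\le1$. Taking $t=\pm\eta/2$ gives the first claim. For the others, assume $\pi'f=0$, and write $v\equiv\|f\|_\pi^2$ and $\mu\equiv E[X_l]$.

Suppose $y$ and $y+1$ lie in the support of $X_l$. Apply (F3) to $\partial_l^yG$ and let $z_l\to0$. This shows that the conditional generating functions given $X_l=y$ and $X_l=y+1$ satisfy the hypotheses of Lemma~\ref{lem:wiener}. Hence $\pi(y)\equiv\nu(y)-\nu(y+1)$ is a probability vector, and $|L^y(f)-L^{y+1}(f)|\le\pi(y)'f^2$. With $x_0\equiv\lfloor\mu\rfloor$ and $\omega(x)\equiv L^x(f)-L^{x_0}(f)$, summing over $y$ gives
\begin{equation}\label{eq:omega}
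|\omega(x)|\le\sum_af_a^2\,|\nu_a(x)-\nu_a(x_0)| .
\end{equation}
Since $\nu_a$ is nonincreasing, $E[|\nu_a(X_l)-\nu_a(x_0)|\,|\xi|]=-\Cov(X_a,X_l)=d\pi_a$. Therefore
\begin{equation}\label{eq:omegatail}
E\bigl[|\omega(X_l)|\,1\{|\xi|>b\}\bigr]\le dv/b\qquad\text{for all }b>0 .
\end{equation}

Now let $4\sqrt d\le b\le d/4$ and $t\equiv4b/d\le1$. Write $P_s$ for the distribution tilted by $e^{sX_l}$. This tilt does not change the conditional distributions given $X_l$. By \eqref{eq:selfconc}, the mean of $X_l$ is at least $\mu+2b$ under $P_t$ and at most $\mu-2b$ under $P_{-t}$. Its variance is at most $ed$ under both. By Chebyshev's inequality, the nonnegative quantity $P_t\{X_l>y\}-P_{-t}\{X_l>y\}$ is at least $1/2$ when $|y-\mu|\le b$.

Let $w_{l,a}(s)$ denote the weights under $P_s$. Applying \eqref{eq:third} to the vector $e_l$ gives $|w_{l,a}'(s)|\le w_{l,a}(s)$. Consequently,
\[
\sum_y\pi_a(y)\bigl(P_t\{X_l>y\}-P_{-t}\{X_l>y\}\bigr)=E_{-t}[X_a]-E_t[X_a]=\int_{-t}^tw_{l,a}(s)\,ds\le2(e^t-1)d\pi_a\le14b\pi_a .
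\]
Thus $\sum_{|y-\mu|\le b}\pi_a(y)\le28b\pi_a$. Together with \eqref{eq:omega}, this yields
\begin{equation}\label{eq:omegacenter}
|\omega(X_l)|\le28\max\{|\xi|,4\sqrt d\}\,v\qquad\text{when }|\xi|\le d/4 .
\end{equation}

Combining \eqref{eq:omegacenter} with \eqref{eq:omegatail} for $b=4\sqrt d$ gives $E|\omega(X_l)|\le113\sqrt d\,v$. Write $\Delta(f)=\omega_0-\omega(X_l)$, where $\omega_0$ is nonrandom. By Lemma~\ref{lem:mean}, $|\omega_0|\le114\sqrt d\,v$. The bound on $\mathcal E$ now follows from \eqref{eq:omegacenter}. Finally, Lemma~\ref{lem:mean}, \eqref{eq:omegatail} and Chebyshev's inequality give
\[
\bigl|E[\Delta(f)1_{\mathcal E}]\bigr|\le v+\frac{114\sqrt d\,v}{\eta^2d}+\frac v\eta\le Cv .\qedhere
\]
\end{proof}

We now introduce the nonlinear version of the information. Fix distinct $a,b\in K\setminus\{l\}$ and $\tau\in(0,1]$. Call $u$ \emph{feasible} if its entries lie in $[0,\tau]$, with $u_a=\tau$ and $u_b=0$. For a Laplacian $L$, define
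\[
F_L(u)\equiv-L(e^u,e^{-u})=\sum_{x<y}2w_{x,y}\bigl(\cosh(u_x-u_y)-1\bigr),\qquad\Psi(L)\equiv\min_{u\text{ feasible}}F_L(u).
\]
The minimum in \eqref{eq:resistance} is attained at a vector with entries in $[0,1]$. Also, $t^2\le2(\cosh t-1)\le t^2(1+\tau^2/10)$ for $|t|\le\tau$. Hence, if $\rho_{a,b}(L)$ denotes the resistance in $L$,
\begin{equation}\label{eq:psi}
\frac{\tau^2}{\rho_{a,b}(L)}\le\Psi(L)\le\Bigl(1+\frac{\tau^2}{10}\Bigr)\frac{\tau^2}{\rho_{a,b}(L)} .
\end{equation}
Passing to a Schur complement leaves the resistance unchanged, but it can increase $\Psi$. The next lemma shows that this gain absorbs the variance of the error $\Delta$.

\begin{lemma}\label{lem:potential}
There are universal constants $\bar\kappa,C_1>0$ with the following property. Suppose $d\ge d_0$, and let $u^*$ attain $\Psi(L)$. Then, for $0<\kappa\le\bar\kappa$,
\[
E\Bigl[\exp\bigl(-\kappa\{\Psi(L^{X_l})-\Psi(L)\}\bigr)1_{\mathcal E}\Bigr]\le1+\frac{C_1\kappa}{d}\sum_{x\ne l}w_{l,x}(u^*_x-u^*_l)^2 .
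\]
\end{lemma}

\begin{proof}
Put $v\equiv\|u^*\|_\pi^2\le1/4$. The sum on the right-hand side is at least $dv$, so it suffices to bound the left-hand side by $1+C_1\kappa v$.

Let $u$ be feasible on $K\setminus\{l\}$, and put $A\equiv\pi'e^u$ and $B\equiv\pi'e^{-u}$. Extend $u$ to $K$ by $e^{u_l}\equiv\sqrt{A/B}$. The extension is feasible because $A$ and $1/B$ lie in $[1,e^\tau]$. By \eqref{eq:schur},
\[
F_{L^{X_l}}(u)=F_L(u)+d\bigl(\sqrt{AB}-1\bigr)^2+\Delta(e^u,e^{-u}).
\]
We bound the three terms in turn. Let $\sigma\equiv\|u-u^*\|_\pi\le1$.

The function $u\mapsto F_L(u)-L(u)$ is convex, and $u^*$ minimizes $F_L$ over a convex set. Therefore
\[
F_L(u)\ge\Psi(L)+L(u-u^*)\ge\Psi(L)+d\sigma^2,
\]
where the last step keeps only the edges at $l$.

Next, $AB=\sum_{x,y}\pi_x\pi_y\cosh(u_x-u_y)\ge1+\|u\|_\pi^2$, so $\sqrt{AB}-1\ge\|u\|_\pi^2/3$. Since $v\le2\|u\|_\pi^2+2\sigma^2$ and $\sigma\le1$, we have $v^2\le8\|u\|_\pi^4+8\sigma^2$. Hence
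\[
d\bigl(\sqrt{AB}-1\bigr)^2\ge\frac{dv^2}{72}-\frac{d\sigma^2}9 .
\]

The third term does not change when a constant is added to $u$. In it we may therefore replace $u$ by $u^*+\chi$, where $\chi\equiv u-u^*-\pi'(u-u^*)$. We have $|\chi|\le2$ and $\pi'\chi^2=\sigma^2$. Thus $\|e^{\pm(u^*+\chi)}-e^{\pm u^*}\|_\pi\le e^3\sigma$, while $\|e^{\pm u^*}\|_\pi\le e\sqrt v$. On $\mathcal E$ we have $\Gamma\le d/(4e^6)$, and Lemma~\ref{lem:fluct} gives
\[
\bigl|\Delta(e^u,e^{-u})-\Delta(e^{u^*},e^{-u^*})\bigr|\le\Gamma\bigl(2e^4\sqrt v\,\sigma+e^6\sigma^2\bigr)\le\frac{3d\sigma^2}4+\frac{2e^8\Gamma^2v}d .
\]

Because $1/9+3/4<1$, the terms in $\sigma$ have a nonnegative sum. Minimizing over $u$, we find that on $\mathcal E$
\begin{equation}\label{eq:gain}
\Psi(L^{X_l})\ge\Psi(L)+\frac{dv^2}{72}-Z,\qquad Z\equiv-\Delta(e^{u^*},e^{-u^*})+\frac{2e^8\Gamma^2v}d .
\end{equation}

Let $\zeta\equiv1+|\xi|/\sqrt d$, so that $\Gamma=226\sqrt d\,\zeta$ and $E[\zeta^2]\le4$. By Lemma~\ref{lem:fluct}, $E[Z1_{\mathcal E}]\le Cv$. By the same lemma and the bound $\Gamma\le d$ on $\mathcal E$, we have $\kappa|Z|\le y\zeta$ on $\mathcal E$, where $y\equiv C\kappa\sqrt d\,v$. Lemma~\ref{lem:third} gives $E[e^{t\zeta}]\le2e^{t+t^2}$ for $0\le t\le\sqrt d$, and $y+1\le\sqrt d$ if $\bar\kappa$ is small. Using $e^x\le1+x+x^2e^{|x|}/2$ and $\zeta^2/2\le e^\zeta$,
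\[
E[e^{\kappa Z}1_{\mathcal E}]\le1+C\kappa v+y^2E[e^{(y+1)\zeta}]\le1+C\kappa v+Cy^2e^{Cy^2}\le\exp\bigl(C\kappa v+C\kappa^2dv^2\bigr).
\]
Choose $\bar\kappa$ so small that also $C\bar\kappa\le1/72$ for the last constant $C$. By \eqref{eq:gain}, the expectation in the lemma is then at most $e^{C\kappa v}\le1+C_1\kappa v$.
\end{proof}

\section{Proofs of the Main Results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Given $X_{-jk}$, the quantity $\hat p_{j,k}(\delta_{j,k})$ is the upper tail probability of $X_j$ evaluated at its observed value. Hence $P_\theta\{\hat p_{j,k}(\delta_{j,k})\le\beta\}\le\beta$. This event contains $\{\low_{j,k}(\beta)>\delta_{j,k}\}$, which proves the first claim.

The conditional family has monotone likelihood ratio, so $\hat p_{j,k}(t)$ is nondecreasing in $t$. Thus $\hat p_{j,k}$ is a valid $p$-value for $H_{j,k}$. With probability at least $1-\alpha$, Algorithm~\ref{alg} therefore rejects no true hypothesis. On that event, $r_j\in R_{n,j}$ for all $j\in J_0$, as in Theorem 2.1 of \citet{Bazylik2024}.
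\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $j\ne k$. The constant $c$ will be chosen small in terms of $\eta$, $d_0$, $\bar\kappa$ and $C_1$.

\medskip\noindent\emph{Step 1: A tree on the categories.} Take an admissible sequence for which the maximum in \eqref{eq:gamma} is at most $2\gamma$. Its cells are eventually singletons. Let $m_0\ge0$ be the largest integer with $2^{m_0}\bar\rho\le c\varepsilon$; it exists by \eqref{eq:gammabounds}. Replace $\mathcal A_m$ by $\{J\}$ for $m\le m_0$. The new sequence is admissible, and
\[
\max_a\sum_m2^m\diam A_m(a)\le2\gamma+2^{m_0+1}\bar\rho\le4c\varepsilon .
\]
Choose sets $\{j\}=Q_0\subseteq Q_1\subseteq\cdots$ such that $Q_m$ contains exactly one element of each cell of $\mathcal A_m$. For $l\ne j$, let $m(l)\ge m_0$ be the index $m$ with $l\in Q_{m+1}\setminus Q_m$. The \emph{parent} $l^+$ of $l$ is the element of $Q_{m(l)}$ in $A_{m(l)}(l)$. Put
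\[
D_l\equiv\diam A_{m(l)}(l)\ge\rho_{l,l^+}.
\]
This defines a tree with root $j$. Along the path from any $a$ to the root, the indices $m(l)$ strictly decrease, and $A_{m(l)}(l)=A_{m(l)}(a)$. Hence, for every such path,
\begin{equation}\label{eq:path}
\sum_{l\ne j\text{ on the path}}2^{m(l)}D_l\le4c\varepsilon .
\end{equation}
At most $2^{2^{m+1}}$ categories have $m(l)=m$. With $\lambda_l\equiv\exp(-2^{m(l)+2})$, it follows that
\begin{equation}\label{eq:sum}
\sum_{l\ne j}\lambda_l\le\sum_{m\ge m_0}e^{-2^{m+1}}\le2e^{-2^{m_0+1}}\le2e^{-c\varepsilon/\bar\rho}.
\end{equation}

\medskip\noindent\emph{Step 2: A random order of conditioning.} Give each $l\ne j$ a clock. The clock starts once the clocks of all children of $l$ have rung, and at time zero if $l$ has no children. It rings after an exponential time with mean $D_l$. These times are independent of each other and of $X$. When the clock of $l\ne k$ rings, $X_l$ is revealed. Nothing is revealed when the clock of $k$ rings.

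Put $t^*\equiv16c\varepsilon$. The clock of $l$ runs for longer than $2^{m(l)+2}D_l$ with probability $\lambda_l$. By \eqref{eq:path},
\begin{equation}\label{eq:time}
P\{\text{some clock has not rung by time }t^*\}\le\sum_l\lambda_l .
\end{equation}

Let $K_t$ be the set of categories whose counts have not been revealed by time $t$. Let $L_t$ be the conditional covariance matrix of these counts given the history up to $t$. By (F1), their conditional distribution is homogeneous strongly Rayleigh. If $l\in K_t\setminus\{j,k\}$, then also $l^+\in K_t$. Let $\sigma$ be the first time at which one of the following occurs:
\begin{enumerate}
\item[(E1)] A count is revealed for which the event $\mathcal E$ of Appendix~\ref{app:onestep} fails, where $\mathcal E$ is defined from the conditional distribution just before it is revealed.
\item[(E2)] Some $l\in K_t\setminus\{j,k\}$ has $\rho_{l,l^+}(L_t)>2D_l$.
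\end{enumerate}
For $t<\sigma$ and $l\in K_t\setminus\{j,k\}$, the conditional variance of $X_l$ satisfies
\begin{equation}\label{eq:degree}
L_t(e_l)\ge\frac1{\rho_{l,l^+}(L_t)}\ge\frac1{2D_l}\ge\frac1{8c}\ge d_0
\end{equation}
if $c$ is small. So Lemmas~\ref{lem:fluct} and~\ref{lem:potential} apply to every count revealed up to and including time $\sigma$.

\medskip\noindent\emph{Step 3: A supermartingale.} Let $(a,b)$ be either $(j,k)$, or $(l,l^+)$ for some $l\ne j,k$. Define $\Psi$ for this pair and some $\tau\in(0,1]$. Put $\kappa_t\equiv\bar\kappa\exp(-4C_1(t^*-t))$ for $t\le t^*$. Let
\[
W_t\equiv\exp\bigl(-\kappa_t\Psi(L_t)\bigr)
\]
until $X_a$ is revealed or (E1) occurs, and let $W_t\equiv0$ from then on. This is well defined because $X_b$ is never revealed before $X_a$.

The clocks that have rung, the order in which they rang and the revealed counts form a Markov chain with finitely many states. Consider a time $t<\sigma$ with $W_t>0$, and let $u^*$ attain $\Psi(L_t)$. Between jumps, $W_t$ decreases at rate $4C_1\kappa_t\Psi(L_t)W_t$. The clocks of $a$ and $k$ cannot increase it. Any other running clock $l$ rings at rate $1/D_l\le2L_t(e_l)$. By Lemma~\ref{lem:potential}, the expected rate of increase due to jumps is therefore at most
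\[
2C_1\kappa_tW_t\sum_l\sum_{x\ne l}w_{l,x}(u^*_x-u^*_l)^2\le4C_1\kappa_tW_tL_t(u^*)\le4C_1\kappa_tW_t\Psi(L_t),
\]
where the weights are those of $L_t$. By Dynkin's formula, $W_{t\wedge\sigma}$ is a nonnegative supermartingale on $[0,t^*]$.

Take $c$ so small that $4C_1t^*\le\varepsilon/5$. Then $(1-\varepsilon/5)\bar\kappa\le\kappa_t\le\bar\kappa$. For $x>0$, the maximal inequality for nonnegative supermartingales gives
\begin{equation}\label{eq:maximal}
P\Bigl\{W_t>0\text{ and }\Psi(L_t)\le\Bigl(1-\frac\varepsilon5-x\Bigr)\Psi(L)\text{ for some }t\le\sigma\wedge t^*\Bigr\}\le e^{-\bar\kappa x\Psi(L)} .
\end{equation}

\medskip\noindent\emph{Step 4: Conclusion.} First take $(a,b)=(l,l^+)$ and $\tau=1$. By \eqref{eq:psi}, $\Psi(L)\ge1/D_l$. Suppose that, at time $\sigma\le t^*$, (E2) occurs for $l$ and (E1) does not occur. Then $W_\sigma>0$ and $\Psi(L_\sigma)\le0.55/D_l\le0.55\,\Psi(L)$. By \eqref{eq:maximal} with $x=1/4$, this has probability at most $e^{-\bar\kappa/(4D_l)}$.

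By Lemma~\ref{lem:fluct} and \eqref{eq:degree}, the probability that (E1) occurs at time $\sigma$ through the count of $l$ is at most $2e^{-\eta^2/(8D_l)}$. By \eqref{eq:path}, $1/D_l\ge2^{m(l)}/(4c)$. Hence both exponentials are at most $\lambda_l$ if $c$ is small, and
\begin{equation}\label{eq:sigma}
P\{\sigma\le t^*\}\le3\sum_l\lambda_l .
\end{equation}

Now take $(a,b)=(j,k)$ and $\tau=\sqrt\varepsilon$, so that $\Psi(L)\ge\varepsilon/\rho_{j,k}$. Suppose that $\sigma>t^*$ and that all clocks have rung by $t^*$. Then $K_{t^*}=\{j,k\}$ and $1/\rho_{j,k}(L_{t^*})=V_{j,k}$. If in addition $V_{j,k}<(1-\varepsilon)/\rho_{j,k}$, then \eqref{eq:psi} gives
\[
\Psi(L_{t^*})\le(1+\varepsilon/10)(1-\varepsilon)\Psi(L)\le(1-0.9\varepsilon)\Psi(L).
\]
Apply \eqref{eq:maximal} with $x=\varepsilon/2$, and combine it with \eqref{eq:sum}, \eqref{eq:time} and \eqref{eq:sigma}. This yields
\[
P\Bigl\{V_{j,k}<\frac{1-\varepsilon}{\rho_{j,k}}\Bigr\}\le\exp\Bigl(-\frac{\bar\kappa\varepsilon^2}{2\rho_{j,k}}\Bigr)+8\exp\Bigl(-\frac{c\varepsilon}{\bar\rho}\Bigr).
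\]
The theorem follows on taking $c\le\bar\kappa/2$.
\end{proof}

The next lemma expresses the exact confidence bound in terms of $V\equiv V_{j,k}$ and $T\equiv X_j-E_\theta[X_j\mid X_{-jk}]$. It is a deterministic statement.

\begin{lemma}\label{lem:endpoint}
Consider a sequence of models, pairs, realized data and levels $\beta\le1/2$. Put $\bar z\equiv1+z_\beta$. If $\bar z/\sqrt V\to0$ and $T=O(\bar z\sqrt V)$, then
\[
\low_{j,k}(\beta)=\delta_{j,k}+\frac TV-\frac{z_\beta}{\sqrt V}+o\Bigl(\frac{\bar z}{\sqrt V}\Bigr).
\]
\end{lemma}

\begin{proof}
We first recall a classical fact. Let $S$ be a sum of independent Bernoulli variables with variance $s^2\to\infty$, and let $\omega\ge-1$ satisfy $\omega=o(s)$. Then
\[
P\{S\ge E[S]+\omega s\}=1-\Phi\bigl(\omega+o(1+|\omega|)\bigr).
\]
Along subsequences with bounded $\omega$, this is the central limit theorem. When $\omega\to\infty$, Kolmogorov's exponential inequalities \citep[Theorem 5.2.2]{Stout1974} show that the logarithm of the left-hand side is $-(1+o(1))\omega^2/2$, which gives the same conclusion.

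Fix $a\ne0$ with $|a|<1/2$, and let $t\equiv\delta_{j,k}+T/V-(z_\beta+a\bar z)/\sqrt V$. Then $t-\delta_{j,k}=O(\bar z/\sqrt V)\to0$. By (F1) and (F2), the conditional distribution of $X_j$ with parameter $t$ is that of a sum of independent Bernoulli variables. By \eqref{eq:selfconc}, it has variance $V(1+o(1))$ and mean
\[
E_\theta[X_j\mid X_{-jk}]+(t-\delta_{j,k})V(1+o(1)).
\]
The observed $X_j$ thus exceeds this mean by $z_\beta+a\bar z+o(\bar z)$ standard deviations. Hence $\hat p_{j,k}(t)=1-\Phi(z_\beta+a\bar z+o(\bar z))$. Eventually this is below $\beta$ if $a>0$ and above $\beta$ if $a<0$. The lemma follows because $\hat p_{j,k}(\cdot)$ is nondecreasing and $|a|$ is arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix a pair and write $\rho\equiv\rho_{j,k}$. Let $f\in[0,1]^J$ attain the minimum in \eqref{eq:resistance}, and put $U\equiv f'(X-E[X])$. The first-order conditions give $Lf=(e_j-e_k)/\rho$, so $\tilde\delta_{j,k}=\delta_{j,k}+\rho U$. When $\rho\to0$, Lemma~\ref{lem:third} shows that the moment generating function of $\sqrt\rho\,U$ converges to that of $N(0,1)$. This proves the first claim in (i).

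Write $U=T+N$, where $N\equiv E[U\mid X_{-jk}]$. Apply Lemma~\ref{lem:third} to $U$ and, conditionally, to $T$. Averaging over the two signs of $t>0$ gives
\begin{equation}\label{eq:cosh}
E\bigl[\cosh(tN)\exp(e^{-t}t^2V/2)\bigr]\le\exp\bigl(e^tt^2/(2\rho)\bigr).
\end{equation}
Let $\varepsilon\in(0,1)$. With $t=\varepsilon/8$ we have $(1+\varepsilon)e^{-t}-e^t\ge\varepsilon/2$, so Markov's inequality gives
\begin{equation}\label{eq:upper}
P\{\rho V>1+\varepsilon\}\le\exp\bigl(-\varepsilon^3/(256\rho)\bigr).
\end{equation}
For $t\le\varepsilon$ we have $e^t-(1-\varepsilon)e^{-t}\le4\varepsilon$. Hence \eqref{eq:cosh} also gives
\[
P\{|N|\ge y,\ \rho V\ge1-\varepsilon\}\le2\exp(-ty+2\varepsilon t^2/\rho).
\]
Let $\bar z\equiv1+z_\beta$, and take $y=\varepsilon^{1/4}\bar z/\sqrt\rho$ and $t=y\rho/(4\varepsilon)$. Provided that $\bar z\sqrt\rho\le4\varepsilon^{7/4}$, we obtain
\begin{equation}\label{eq:N}
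P\bigl\{\sqrt\rho\,|N|\ge\varepsilon^{1/4}\bar z,\ \rho V\ge1-\varepsilon\bigr\}\le2\exp\bigl(-\bar z^2/(8\sqrt\varepsilon)\bigr).
\end{equation}
Finally, for $A>0$ with $A\bar z\sqrt\rho\le2$, Lemma~\ref{lem:third} gives
\begin{equation}\label{eq:U}
P\{\sqrt\rho\,|U|>A\bar z\}\le2\exp(-A^2\bar z^2/4).
\end{equation}

In case (i), $\bar z$ is constant and $\rho\le\bar\rho\le\gamma\to0$. Let $\varepsilon\to0$ sufficiently slowly. Theorem~\ref{thm:main} and \eqref{eq:upper}--\eqref{eq:U} then give
\begin{equation}\label{eq:orders}
\rho V=1+o_P(1),\qquad\sqrt\rho\,N=o_P(\bar z),\qquad\sqrt\rho\,U=O_P(\bar z).
\end{equation}

In case (ii), $\bar z^2/\log p$ is bounded away from zero and infinity. Thus $\bar z\sqrt{\bar\rho}\to0$, and $\gamma\to0$ by \eqref{eq:gammabounds}. If $\varepsilon\to0$ sufficiently slowly, the bounds in Theorem~\ref{thm:main}, \eqref{eq:upper} and \eqref{eq:N} tend to zero even after multiplication by $p^2$. The same is true of \eqref{eq:U} as $A\to\infty$, uniformly in $p$. Hence \eqref{eq:orders} holds uniformly over all pairs.

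In both cases, Lemma~\ref{lem:endpoint} applies. Since it holds along arbitrary sequences, it holds uniformly over the pairs and data that satisfy given bounds of the form \eqref{eq:orders}. Substituting $T=U-N$ gives
\[
\low_{j,k}(\beta)=\delta_{j,k}+\rho U-z_\beta\sqrt\rho+o_P(\bar z\sqrt\rho),
\]
uniformly over pairs in case (ii). Since $\bar z/z_\beta$ is bounded, this completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
By monotonicity of $\hat p_{j,k}(\cdot)$,
\begin{equation}\label{eq:duality}
\{\low_{j,k}(\beta)>0\}\subseteq\{\hat p_{j,k}\le\beta\}\subseteq\{\low_{j,k}(\beta)\ge0\}.
\end{equation}
Write $\delta\equiv\delta_{j,k}$, and keep $\rho$, $f$ and $U$ as in the previous proof. Passing to a subsequence, assume that $\delta/\sqrt\rho\to\lambda\in[0,\infty]$. By Theorem~\ref{thm:oracle}(i), the power of the exact test tends to $\Phi(\lambda-z_\beta)$. There is nothing more to prove if $\lambda=\infty$.

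Otherwise, let $\theta^0_a\equiv\theta_ae^{-\delta f_a}$. Then $\theta^0_j=\theta^0_k$, so $E_{\theta^0}[\phi]\le\beta$. With $\Lambda$ as in Lemma~\ref{lem:third}, the log likelihood ratio of $\theta^0$ to $\theta$ is $\ell\equiv-\delta U-\Lambda(-\delta)$. Under $\theta$, it converges in distribution to $N(-\lambda^2/2,\lambda^2)$. For every $b>0$,
\[
E_\theta[\phi]\le b\beta+E_\theta\bigl[(1-be^\ell)_+\bigr].
\]
With $b=\exp(\lambda z_\beta-\lambda^2/2)$, the right-hand side converges to $\Phi(\lambda-z_\beta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ranks}]
Apply Theorem~\ref{thm:oracle}(ii) with $\beta=\alpha/|I|$, together with \eqref{eq:duality}. With probability tending to one, the Bonferroni procedure rejects every $H_{j,k}$, $(j,k)\in I$, with $\tilde\delta_{j,k}>(1+\varepsilon)z\sqrt{\rho_{j,k}}$. On the same event, it rejects only hypotheses with $\tilde\delta_{j,k}>(1-\varepsilon)z\sqrt{\rho_{j,k}}$. The sets in \eqref{eq:rankset} shrink as rejections are added, which gives both inclusions. The last claim holds because every Bonferroni rejection is also a Holm rejection.
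\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Let $\mathcal G$ be the $\sigma$-field that records, for each $i$, whether $Y_i\in K$ and, if not, the value of $Y_i$. Given $\mathcal G$, the counts in $K$ follow a menu model with covariance matrix
\[
\hat L\equiv\sum_i1\{Y_i\in K\}L_i,\qquad L_i\equiv\Cov(e_{Y_i}\mid Y_i\in K).
\]
The summands are independent, and $E[\hat L]=L^K$. Moreover, by \eqref{eq:resistance},
\[
L_i(f)\le\max_{a,b\in K}(f_a-f_b)^2\le\bar\rho^KL^K(f).
\]
The matrix Chernoff inequality \citep[Theorem 1.1]{Tropp2012} concerns independent positive semidefinite $q\times q$ matrices with norm at most $b$ whose sum has mean equal to the identity. It implies that the smallest eigenvalue of the sum is below $1-\varepsilon$ with probability at most $qe^{-\varepsilon^2/(2b)}$. We apply it on the range of $L^K$, with $b=\bar\rho^K$. For fixed $\varepsilon\in(0,1)$, with probability tending to one, $\hat L(f)\ge(1-\varepsilon)L^K(f)$ for all $f$.

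On this event, the resistances of $\hat L$ are at most those of $L^K$ divided by $1-\varepsilon$. By \eqref{eq:gammabounds}, Theorem~\ref{thm:main} eventually applies conditionally on $\mathcal G$. Hence the event
\[
\mathcal B\equiv\bigl\{\Var(X_j\mid\mathcal G,X_{-jk})\ge(1-\varepsilon)^2/\rho^K_{j,k}\bigr\}
\]
has probability tending to one. The law of total variance gives
\[
V_{j,k}\ge\frac{(1-\varepsilon)^2}{\rho^K_{j,k}}\,P(\mathcal B\mid X_{-jk}).
\]
Since $\varepsilon$ is arbitrary, $V_{j,k}\ge(1-o_P(1))/\rho^K_{j,k}$. In particular, $V_{j,k}\to\infty$ in probability. By the conditional Chebyshev inequality, $T=O_P(V_{j,k}^{1/2})$. Apply Lemma~\ref{lem:endpoint} to the pairs $(j,k)$ and $(k,j)$, which have the same $V$ and opposite values of $T$. The length of the interval is then $(2z_\beta+o_P(1))V_{j,k}^{-1/2}$, and the result follows.
\end{proof}

\end{document}
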